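# THE RATE OF BEST APPROXIMATION BY THE STAGES OF A $p$-CONVEX HULL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $0<p<1$ and $q=1-p$. A subset $Y$ of a real vector space is called *$p$-convex* if $pY+qY\subset Y$. Such sets belong to the quasiconvex sets of J. W. Green and W. Gustin [9], and in a topological vector space their closures are convex (A. Aleman [1]). Ş. Cobzaş and I. Muntean extended to them the duality relation for best approximation:

THEOREM 1.1 ([3], Theorem 2.3). *Let $Y\ne\emptyset$ be a $p$-convex subset of a real normed space $X$, and let $B^*$ be the closed unit ball of $X^*$. Then, for all $x\in X$,*
$$\operatorname{dist}(x,Y)=\sup_{x^*\in B^*}\{x^*(x)-\sup x^*(Y)\}.\tag{1}$$

The value of $p$ plays no part in (1). We ask whether it affects the speed with which (1) becomes true. The $p$-convex hull of a nonempty set $A\subset X$ is the union of the increasing *stages*
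$$A_0=A,\qquad A_{n+1}=pA_n+qA_n .$$
For $Y=A_n$ the right side of (1) equals $\operatorname{dist}(x,\operatorname{co}A)$, whatever $n$ is. By Theorem 1.1, the *duality gap*
$$\gamma_n(x)=\operatorname{dist}(x,A_n)-\operatorname{dist}(x,\operatorname{co}A)$$
decreases to zero. How fast does it do so?

For compact $A$ in a finite-dimensional space, the Shapley–Folkman–Starr theorem (see the survey [6]) gives $\gamma_n=O(\max(p,q)^n)$. No bound uniform in $x$ can be better than exponential, since the $n$-th stage $I_n(p)$ of $\{0,1\}\subset\mathbb R$ has no point in $]0,\min(p,q)^n[$. At a fixed point the situation is different. In Section 2 we show that, whenever $x$ has a nearest point in $\operatorname{co}A$, the gap is controlled by
$$E_n(p)=\max\{\operatorname{dist}(x,I_n(p)):\ 1/4\le x\le 3/4\}.$$

The size of $E_n(p)$ depends on the arithmetic of $p$. For a nonzero polynomial $f=a\prod(z-\alpha_i)$ put
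$$H(f)=|a|\prod\lambda(\alpha_i),\qquad \lambda(z)=|z|+|1-z|.$$
For an algebraic number $\alpha$, let $H(\alpha)$ be the value of $H$ at its minimal polynomial over $\mathbb Z$. In Section 3 we prove that $E_n(p)$ has the exact order $H(p)^{-n}$ when $p$ is algebraic.

Section 4 contains the main result, which concerns every $p$. If $p$ lies within $H(\alpha)^{-n}/(4n)$ of an algebraic number $\alpha\in\,]0,1[$, then $E_n(p)\ge H(\alpha)^{-n}/4$. We prove that this is essentially the only obstruction to decay like $2^{-cn^2}$. For fixed $p$, fixed $0<\delta\le1/2$ and large $n$, either $E_n(p)\le2^{-\delta^2n^2/5000}$, or there is an algebraic $\alpha$ such that both $|p-\alpha|$ and $E_n(p)$ are at most $H(\alpha)^{-(1-\delta)n}$. For transcendental $p$, we also show that $\log(1/E_n(p))$ always has upper order of growth $2$, while its lower order is the exponent conjugate to an approximation type of $p$.

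In Section 5 we show that the obstruction disappears abruptly. For $p$ close to, but different from, a fixed algebraic number, the error falls from order $H(\alpha)^{-n}$ to $2^{-cn^2}$ within a bounded number of stages. We locate these stages.

The closest earlier work is that of R. G. E. Pinch [14] and of S. Fenner, F. Green and S. Homer [5]. They study the same hulls, chiefly their discreteness for parameters outside $[0,1]$. The set $I_n(p)$ consists of the probabilities of events depending on $n$ tosses of a $p$-coin, and exact representation by such probabilities is considered in [15]. Uniform approximation of functions by Bernstein sums with integer coefficients is treated in [10]. We have not found the rates obtained here in the literature.

We use three known results. Write $L(f)$ for the sum of the moduli of the coefficients of $f$, and $M(f)=|a|\prod\max(1,|\alpha_i|)$.

THEOREM 1.2 (Minkowski; see [2]). *A compact convex symmetric subset of $\mathbb R^d$ whose volume is at least $2^d$ times the covolume of a lattice contains a nonzero point of that lattice.*

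THEOREM 1.3 ([12]). *If $\deg f=d$, then $M(f)\le L(f)\le2^dM(f)$.*

THEOREM 1.4 ([13], Theorem 2). *If $\xi$ is a real algebraic number of degree $d$ whose minimal polynomial $f$ satisfies $L(f)\le L$, where $L\ge3$, then*
$$|\pi-\xi|\ge\exp\{-1.2\cdot10^6\,d(\ln L+d\ln d)(1+\ln d)\}.$$

Throughout, $\log$ denotes the logarithm to base $2$.

**2. The duality gap and the rounding of polynomials.** Let $\Pr$ be the law of independent tosses of a coin showing $1$ with probability $p$. By induction, $A_n$ consists of the points $\sum_\omega\Pr(\omega)a(\omega)$, where $a:\{0,1\}^n\to A$ is arbitrary. This gives the known description (compare [5], Section 11)
$$I_n(p)=\Big\{\sum_{k=0}^na_kp^kq^{n-k}:\ a_k\in\mathbb Z,\ 0\le a_k\le\tbinom nk\Big\}.\tag{2}$$
For $n\ge1$ this set has at most $2^{n(n+1)}$ elements. Hence
$$E_n(p)\ge2^{-n^2-n-2}.\tag{3}$$

PROPOSITION 2.1. *Let $A$ be a nonempty subset of a real normed space $X$.*

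a) *If $x\in X$ has a nearest point in $\operatorname{co}A$, there are $m$ and $C$ such that $\gamma_{m+n}(x)\le CE_n(p)$ for all $n$.*

b) *If $A$ is finite, affinely independent and has at least two points, there are $c>0$ and a compact subset $S$ of the relative interior of $\operatorname{co}A$ such that $\max_S\gamma_n\ge cE_n(p)$ for all $n$.*

*Proof.* a) Let $y=\sum_{i=0}^rx_ia_i$ be a nearest point, where $a_i\in A$, $x_i>0$ and $\sum x_i=1$. Fix $0<\sigma<\min x_i/(r+1)$. The $2r$ numbers $x_i-\sigma$, $2\sigma$ $(1\le i\le r)$ are positive and their sum is less than $1$.

The atoms of $\{0,1\}^m$ have probability at most $\max(p,q)^m$. So, for large $m$, there are pairwise disjoint events $F_i,G_i\subset\{0,1\}^m$ with probabilities so close to these numbers that
$$\xi_i=(x_i-\Pr F_i)/\Pr G_i\in[1/4,3/4].$$
Choose $U_i\subset\{0,1\}^n$ with $|\Pr U_i-\xi_i|\le E_n(p)$. Consider the map equal to $a_i$ on $(F_i\times\{0,1\}^n)\cup(G_i\times U_i)$ and to $a_0$ elsewhere. It gives a point of $A_{m+n}$ within $E_n(p)\max\|a_i-a_0\|$ of $y$. Finally, $\gamma_{m+n}(x)\le\operatorname{dist}(y,A_{m+n})$.

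b) A barycentric coordinate is Lipschitz on $\operatorname{co}A$ and maps $A_n$ into $I_n(p)$. It also maps a suitable segment $S$ of the relative interior onto $[1/4,3/4]$. ∎

LEMMA 2.2. *If $0<p\le p'<1$, then*
$$|E_n(p)-E_n(p')|\le(p'-p)\min\Big\{n,\ \max_{p\le z\le p'}\sqrt{n/(z(1-z))}\Big\}.$$

*Proof.* Let $T(z)$ be the probability of an event $U\subset\{0,1\}^n$ for a $z$-coin. It suffices to bound $|T'|$. The formula for the derivative of a Bernstein sum gives $|T'|\le n$. If $S_n$ is the number of ones, we also have $z(1-z)T'(z)=\mathbb E[1_U(S_n-nz)]$. The modulus of this is at most $\sqrt{nz(1-z)}$, by the Schwarz inequality. ∎

Denote by $\mathcal P_n$ and $\mathcal Z_n$ the real and the integer polynomials of degree at most $n$. The polynomials $z^k(1-z)^{n-k}$ form a $\mathbb Z$-basis of $\mathcal Z_n$. For $P=\sum a_kz^k(1-z)^{n-k}$, even with complex coefficients, put
$$\|P\|_n=\max_k|a_k|\Big/\tbinom nk .$$
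Vandermonde's identity and the binomial formula give
$$\|PQ\|_{m+n}\le\|P\|_m\|Q\|_n,\qquad|P(z)|\le\|P\|_n\lambda(z)^n.\tag{4}$$
Since $\|1\|_1=1$ and $\|z-\alpha\|_1\le\lambda(\alpha)$, it follows that $\|P\|_{n+1}\le\|P\|_n$ and $\|P\|_{\deg P}\le H(P)$. Note that $\lambda=1$ on $[0,1]$ and that $\|z(1-z)\|_2=1/2$. Rounding the coefficients $a_k$ moves an element of $\mathcal P_n$ into $\mathcal Z_n$ by at most $1/2$ in norm.

We say that the *rounding property* $\mathcal R(N,K,\varepsilon)$ holds if for every $W\in\mathcal P_N$ there is $Z\in\mathcal Z_N$ with
$$\|W-Z\|_N\le K,\qquad|W(p)-Z(p)|\le\varepsilon .$$

LEMMA 2.3. *Suppose $\mathcal R(N,K,\varepsilon)$ holds with $K\ge1$. Then $E_n(p)\le\varepsilon$ whenever $n\ge N+2\log K+7$ and $n\ge9/(pq)$.*

*Proof.* Put $j=\lfloor(n-N)/2\rfloor$ and $m=N+2j$. Then $2^{-j}K\le1/8$ and $8/(pq)\le m\le n$. Given $x\in[1/4,3/4]$, start from
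$$x=\sum_k x\tbinom mkz^k(1-z)^{m-k}.$$
For $k=0,\dots,j-1$ in turn, replace the $k$-th coefficient by its integer part, and add $q/p$ times the discarded fraction to the next coefficient. Do the same from the other end, for $k=m,\dots,m-j+1$, with the factor $p/q$.

These operations preserve the value at $p$. They make both extreme coefficients zero. They change each coefficient by at most $1+p/q+q/p\le1/(pq)$, which is at most $\frac18\binom mk$ for $0<k<m$.

The resulting polynomial has the form $T+(z(1-z))^jW$, with $T\in\mathcal Z_m$ and $W\in\mathcal P_N$. Replace $W$ by the polynomial $Z$ given by the rounding property. This leaves the extreme coefficients zero. It changes the polynomial by at most $2^{-j}K\le1/8$ in norm, and its value at $p$ by at most $\varepsilon$.

The new coefficients are integers, and $|a_k-x\binom mk|\le\frac14\binom mk$ for $0<k<m$. By (2), the new value at $p$ belongs to $I_m(p)\subset I_n(p)$. ∎

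LEMMA 2.4. *Let $P\in\mathcal Z_m$, and let $Q$ be an integer polynomial of degree $d\ge1$ having no common root with $P$. If $\|P\|_m,\|Q\|_d\le K$ and $|P(p)|,|Q(p)|\le\varepsilon$, then $\mathcal R(N,K,\varepsilon)$ holds for every $N\ge m+d$.*

*Proof.* Every $W\in\mathcal P_N$ can be written as $SP+TQ$ with $\deg S<d$. Then $S\in\mathcal P_{N-m}$ and $T\in\mathcal P_{N-d}$. Round $S$ and $T$ in these spaces and use (4). ∎

The next lemma improves a rounding by expanding its error in powers of a small number $w(p)$.

LEMMA 2.5. *Let $w$ be an integer polynomial of degree $D$, and put $\eta=|w(p)|$. Suppose that $\mathcal R(N-jD,K,\varepsilon_j)$ holds for $0\le j\le J$. For $1\le j\le J$, let $U_j\in\mathcal P_N$ be divisible by $w^j$ and satisfy $U_j(p)=1$. Then $\mathcal R(N,K',\varepsilon_J\eta^J)$ holds, where*
$$K'=K\sum_{j=0}^J\|w\|_D^j+\sum_{j=1}^J\varepsilon_{j-1}\eta^{j-1}\|U_j\|_N .$$

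*Proof.* Round $W\in\mathcal P_N$ to $Z_0$, and put $\xi_0=W(p)-Z_0(p)$. Suppose $\xi_{j-1}$ has been defined, with $|\xi_{j-1}|\le\varepsilon_{j-1}\eta^{j-1}$. Write $\xi_{j-1}U_j=w^jW_j$, round $W_j$ to $Z_j\in\mathcal Z_{N-jD}$, and put
$$\xi_j=\xi_{j-1}-w(p)^jZ_j(p)=w(p)^j\,(W_j(p)-Z_j(p)).$$
Then $|\xi_j|\le\varepsilon_j\eta^j$ and
$$\|w^jZ_j\|_N\le|\xi_{j-1}|\,\|U_j\|_N+K\|w\|_D^j .$$
The polynomial $Z=\sum_{j=0}^Jw^jZ_j$ satisfies $W(p)-Z(p)=\xi_J$ and $\|W-Z\|_N\le K'$. ∎

**3. Algebraic parameters.** Call $f\in\mathbb Z[z]$ *proper* if it is nonconstant, irreducible in $\mathbb Z[z]$, and $f(0)f(1)\ne0$. For a proper $f$ we write
$$f=a\prod_{i=1}^d(z-\alpha_i),\qquad\lambda_i=\lambda(\alpha_i),\qquad H=H(f),\qquad t=\log H.$$

The function $H$ is multiplicative, and $M(P)\le H(P)\le3^{\deg P}M(P)$ for every $P\neq0$. Since $\lambda(z)\ge2|z(1-z)|^{1/2}$, a proper $f$ satisfies $H\ge2^d|f(0)f(1)|^{1/2}$. Together with Theorem 1.3, this gives
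$$1\le d\le t,\qquad L(f)\le2^{2t}.\tag{5}$$
In particular, for $T\ge1$, at most $2^{9T^2}$ algebraic numbers $\alpha\in\,]0,1[$ have $\log H(\alpha)\le T$.

The discriminant of $f$ is a nonzero integer, so
$$|a|^{d-1}\Delta\ge1,\qquad\text{where }\Delta=\prod_{i<j}|\alpha_i-\alpha_j|.\tag{6}$$

The following lemma is uniform in $f$ and does not require $p$ to be a root. Both features are needed in Section 4.

LEMMA 3.1. *If $f$ is proper and $N\ge2d$, then*
$$\mathcal R\big(N,\ H^2,\ H\max\{|f(p)|,H^{2d-N}\}\big)$$
*holds.*

*Proof.* Put $m=N-d$ and $\varepsilon=\max\{|f(p)|,H^{d-m}\}$. By Lemma 2.4 with $Q=f$, it suffices to find $P\in\mathcal Z_m$, not divisible by $f$, with $\|P\|_m\le H^2$ and $|P(p)|\le H\varepsilon$.

Define
$$f_i=\frac f{z-\alpha_i},\qquad\ell_i=\frac{|\alpha_i|}{\alpha_i}z+\frac{|1-\alpha_i|}{1-\alpha_i}(1-z),\qquad g_i=f_i\,\ell_i^{\,m-d+1}.$$
We have $\|\ell_i\|_1=1$ and $\ell_i(\alpha_i)=\lambda_i$. Therefore $g_i(\alpha_j)=0$ for $j\ne i$, and
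$$\|g_i\|_m\le H,\qquad|g_i(p)|\le|f_i(p)|,\qquad g_i(\alpha_i)=f'(\alpha_i)\lambda_i^{m-d+1}.$$

Put $\rho_i=\min\{1,\varepsilon/|f_i(p)|\}$, with $\rho_i=1$ if $f_i(p)=0$. We claim that
$$\prod\rho_i\ge H^{-(m-d+1)}.\tag{7}$$
Let $x_i=|p-\alpha_i|$, and number the roots so that $x_1$ is the least. If $\rho_1=1$, then all $\rho_i$ equal $1$. Suppose $\rho_1<1$. Since $x_i|f_i(p)|=|f(p)|\le\varepsilon$, we have $\rho_i\ge\min(1,x_i)$ for $i\ge2$. As $\max(1,x_i)\le\lambda_i$, it follows that
$$\prod\rho_i\ge\frac{\varepsilon}{|a|\prod_{i\ge2}\max(1,x_i)}\ge\frac\varepsilon H .$$
This proves (7).

Let $f$ have $r_1$ real roots and $r_2$ pairs of nonreal roots. Identify the vectors $(P(\alpha_i))_i$, for real $P$, with the points of $\mathbb R^{r_1}\times\mathbb C^{r_2}$, and let $\Lambda_k$ be the image of $\mathcal Z_k$. The lattice $\Lambda_{d-1}$ has covolume $2^{-r_2}\Delta$. For $k\ge d$, Gauss's lemma shows that the image of $bz^k$, $b\in\mathbb Z$, lies in $\Lambda_{k-1}$ exactly when $a$ divides $b$. Thus $[\Lambda_k:\Lambda_{k-1}]=|a|$, and $\Lambda_m$ has covolume $2^{-r_2}\Delta|a|^{-(m-d+1)}$.

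Consider the body $\{(y_i):|y_i|\le\rho_i|g_i(\alpha_i)|\}$. Since $\prod|f'(\alpha_i)|=|a|^d\Delta^2$, the ratio of its volume to this covolume is
$$2^{r_1}(2\pi)^{r_2}\,|a|^d\Delta\,H^{m-d+1}\prod\rho_i .$$
By (6) and (7), the ratio is at least $2^d$. Theorem 1.2 gives $P_0\in\mathcal Z_m$, not divisible by $f$, with $P_0(\alpha_i)=c_ig_i(\alpha_i)$ and $|c_i|\le\rho_i$.

The polynomial $G=\sum c_ig_i$ is real, by symmetry under conjugation, and $P_0-G=fB$ with $B\in\mathcal P_{m-d}$. Choose $B_0\in\mathcal Z_{m-d}$ with $\|B-B_0\|_{m-d}\le1/2$, and put
$$P=P_0-fB_0=G+f(B-B_0).$$
Then $\|P\|_m\le(d+1)H$ and $|P(p)|\le(d+1)\varepsilon$. Since $d+1\le2^d\le H$, the lemma follows. ∎

THEOREM 3.2. *Let $p\in\,]0,1[$ be algebraic and $H=H(p)$. Then*
$$\tfrac12H^{-n}\le E_n(p)\le H^{15\log H}\,H^{-n}.$$
*The first inequality holds for all $n\ge1$, and the second for $n\ge9/(pq)$.*

*Proof.* Let $f$ be the minimal polynomial of $p=\alpha_1$. The difference of two distinct points of $I_n(p)$ is $P(p)$ for some $P\in\mathcal Z_n$ with $\|P\|_n\le1$. The number $a^n\prod P(\alpha_i)$ is a nonzero integer, and $\lambda_1=1$. By (4),
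$$1\le|P(p)|\,H^n.$$
So the open intervals of length $H^{-n}$ centred at the points of $I_n(p)$ are disjoint. As $H^{-n}\le1/2$, they cannot cover $[1/4,3/4]$. This is the first inequality.

The second is trivial if $n\le15t$. Otherwise take $N=\lfloor n-4t-7\rfloor\ge2d$. Lemmas 3.1 and 2.3 give
$$E_n(p)\le H^{1+2d-N}\le H^{15t-n}.\quad∎$$

EXAMPLE 3.3. For a fraction in lowest terms, $H(a/b)=b$. Also $H((\sqrt5-1)/2)=2+\sqrt5$ and $H(1/\sqrt2)=2+2\sqrt2$. By (5), $H(p)=2$ only for $p=1/2$. Among algebraic parameters, midpoint convexity therefore has the slowest rate.

REMARK 3.4. The lower estimate is the classical argument of Liouville with conjugates. It is used in a similar way by A. M. Garsia [7], and in the discreteness theorems of [5] and [14].

**4. Arbitrary parameters.** For $s>0$ define
$$h(p,s)=\inf\{H(\alpha):\ \alpha\in\,]0,1[\text{ algebraic},\ |p-\alpha|\le H(\alpha)^{-s}\}.$$
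We set $\inf\emptyset=\infty$ and $\infty^{-s}=0$. Only finitely many $\alpha$ have $H(\alpha)$ below a given bound. Hence a finite infimum is attained, and $h(p,s)\to\infty$ as $s\to\infty$ when $p$ is transcendental.

LEMMA 4.1. *Given $p$, for every sufficiently large $s$ there is a proper $f$ with $\log H(f)\le7s$ and $|f(p)|\le H(f)^{-s}$.*

*Proof.* Let $m=\lceil2.1s\rceil$. There are more than $3^{m(m+1)}$ polynomials $\sum_{k=0}^mb_kz^k$ with $b_k\in\{0,\dots,3^m\}$, and their values at $p$ lie in $[0,3^m/q]$. The box principle gives a nonzero $P\in\mathcal Z_m$ with $L(P)\le(m+1)3^m$ and $|P(p)|\le3^{-m^2}/q$.

Divide $P$ by its content and by all its factors $z$ and $1-z$. The quotient $P_1$ satisfies
$$H(P_1)\le(m+1)9^m,\qquad|P_1(p)|\le3^{-m^2}q^{-1}(pq)^{-m}.$$
For large $s$ these inequalities give $\log H(P_1)\le7s$ and $|P_1(p)|<H(P_1)^{-s}$. In particular $P_1\ne\pm1$, so $P_1$ is a product of proper polynomials. By multiplicativity, one of them has the required properties. ∎

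We can now prove the main result.

THEOREM 4.2. *Let $p\in\,]0,1[$ be arbitrary.*

a) *For every $n\ge1$,*
$$E_n(p)\ge\tfrac14\,h(p,n+\log(4n))^{-n}.$$

b) *If $0<\delta\le1/2$, then for all $n\ge n_0(p,\delta)$, with $s=(1-\delta)n$,*
$$E_n(p)\le\max\{h(p,s)^{-s},\ 2^{-\delta^2n^2/5000}\}.$$

*Proof.* a) Suppose $|p-\alpha|\le H(\alpha)^{-n-\log(4n)}$. Since $H(\alpha)\ge2$, we have $n|p-\alpha|\le H(\alpha)^{-n}/4$. Now apply Lemma 2.2 and the lower estimate of Theorem 3.2 for $\alpha$.

b) Let $n$ be large. Lemma 4.1 gives a proper $f$ with
$$t\le\delta n/50,\qquad|f(p)|\le H^{-\delta n/350}.\tag{8}$$
Put $u=(1-\delta/2)n$ and $N_0=\lceil u\rceil+2d$, so that $N_0\le u+3t$. By Lemma 3.1,
$$\mathcal R\big(N,\ H^2,\ H\max\{|f(p)|,H^{-u}\}\big)\ \text{ holds for all }N\ge N_0.\tag{9}$$

*First case: $|f(p)|\ge H^{-u}$.* Let $J=\lfloor\delta n/(12t)\rfloor$ and $N=N_0+Jd$. In view of (9), Lemma 2.5 applies with
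$$w=f,\qquad K=H^2,\qquad\varepsilon_j=H|f(p)|,\qquad U_j=(f/f(p))^j .$$
Since $\|f\|_d\le H$ and $H\ge2$, it gives $K'\le H^{J+3}+H^{J+2}\le H^{J+4}$. Thus $\mathcal R(N,H^{J+4},H|f(p)|^{J+1})$ holds. Moreover,
$$N+2(J+4)t+7\le u+11t+3Jt+7\le n-0.03\,\delta n+7\le n .$$
We have $(J+1)t\ge\delta n/12$. So Lemma 2.3 and (8) yield
$$E_n(p)\le H|f(p)|^{J+1}\le2^{\,t-\delta^2n^2/4200}\le2^{-\delta^2n^2/5000}.$$

*Second case: $|f(p)|<H^{-u}$.* We have $N_0+4t+7\le u+7t+7\le n$. By (9) and Lemma 2.3,
$$E_n(p)\le H^{1-u}\le H^{-s}.$$
It remains to show that $h(p,s)\le H$.

Observe that
$$|\alpha_i-\alpha_j|=|\alpha_i(1-\alpha_j)-\alpha_j(1-\alpha_i)|\le\lambda_i\lambda_j,\qquad|a|^{d-1}\prod_{i<j}\lambda_i\lambda_j=H^{d-1}.$$
Since all $\lambda_i\ge1$, (6) shows that the product of the numbers $|\alpha_i-\alpha_j|$ over any set of pairs $i<j$ is at least $H^{1-d}$.

Let $\alpha_1$ be a root nearest to $p$. Then $|\alpha_1-\alpha_i|\le2|p-\alpha_i|$ for all $i$, whence
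$$|p-\alpha_1|\le2^{d-1}H^{d-1}|f(p)|\le H^{d-u}\le H^{-s}.$$
If $\alpha_1$ were not real, we would have $H^{1-d}\le|\alpha_1-\bar\alpha_1|\le H^{1-s}$. This is impossible, because $s>d$. Also $H^{-s}\le2^{-s}<\min(p,q)$, so $\alpha_1\in\,]0,1[$. Therefore $h(p,s)\le H$. ∎

COROLLARY 4.3. *The limit of $E_n(p)^{1/n}$ is $1/H(p)$ for algebraic $p$, and $0$ for transcendental $p$. However, for any sequence of positive numbers $\psi_n\to\infty$, the set of $p$ such that $E_n(p)>\psi_n^{-n}$ for infinitely many $n$ is residual in $]0,1[$.*

*Proof.* The first assertion follows from Theorems 3.2 and 4.2, b). For each $k$, the set $\bigcup_{n\ge k}\{p:E_n(p)>\psi_n^{-n}\}$ is open by Lemma 2.2. It contains every rational number of $]0,1[$ by Theorem 3.2. Intersecting over $k$ gives the second assertion. ∎

Although the convergence can be barely faster than exponential at some stages, it cannot be so at all of them.

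THEOREM 4.4. *If $p\in\,]0,1[$ is transcendental, then $E_n(p)\le2^{-n^2/250}$ for infinitely many $n$.*

*Proof.* For large integers $s$, let $f_s$ be given by Lemma 4.1. Since $0<|f_s(p)|\le2^{-s}$, we have $f_s\ne\pm f_{s+1}$ for infinitely many $s$.

For such an $s$, put $k=7(s+1)$. Raise each of $f_s$, $f_{s+1}$ to the largest power for which $\log H\le k$. Each of these powers has $\log H\ge k/2$. They are coprime, their degrees are at most $k$ by (5), and their norms are at most $2^k$. Their values at $p$ have modulus at most $2^{-sk/2}$.

By Lemma 2.4, $\mathcal R(2k,2^k,2^{-sk/2})$ holds. For $n=4k+7=28s+35$ and large $s$, Lemma 2.3 gives
$$E_n(p)\le2^{-7s^2/2}\le2^{-n^2/250}.\quad∎$$

For transcendental $p$, let $\tau(p)\in[2,\infty]$ be the infimum of the numbers $\tau\ge2$ such that
$$|p-\alpha|\ge2^{-(\log H(\alpha))^\tau}$$
for all but finitely many algebraic $\alpha\in\,]0,1[$. This is a variant of S. Lang's transcendence type [11].

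COROLLARY 4.5. *For transcendental $p\in\,]0,1[$,*
$$\limsup_{n\to\infty}\frac{\log\log(1/E_n(p))}{\log n}=2,\qquad\liminf_{n\to\infty}\frac{\log\log(1/E_n(p))}{\log n}=\frac{\tau(p)}{\tau(p)-1},$$
*where the last fraction is $1$ if $\tau(p)=\infty$.*

*Proof.* The first equality follows from (3) and Theorem 4.4. The lower limit lies in $[1,2]$, by (3) and Corollary 4.3.

Let $\tau>\tau(p)$. If $s$ is large and $t=\log h(p,s)$ is finite, then $st\le t^\tau$. Theorem 4.2, b), with $\delta=1/2$, therefore gives, for large $n$,
$$\log(1/E_n(p))\ge\min\{(n/2)^{\tau/(\tau-1)},\ n^2/20000\}.$$

Now let $2\le\tau<\tau(p)$. There are algebraic numbers $\alpha$ with arbitrarily large $t=\log H(\alpha)$ and $|p-\alpha|<2^{-t^\tau}$. For $n=\lfloor t^{\tau-1}/2\rfloor$ and large $t$, we have $n+\log(4n)\le t^{\tau-1}$. Theorem 4.2, a), gives
$$\log(1/E_n(p))\le nt+2\le n(2n+2)^{1/(\tau-1)}+2 .$$
Letting $\tau$ tend to $\tau(p)$ in each of the two estimates completes the proof. ∎

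COROLLARY 4.6. *For $p\in\,]0,1[$ the following conditions are equivalent:*

a) *there is $c>0$ such that $E_n(p)\le2^{-cn^2}$ for all large $n$;*

b) *there is $C>0$ such that $|p-\alpha|\ge2^{-C(\log H(\alpha))^2}$ for all algebraic $\alpha\in\,]0,1[$.*

*They hold outside a set of Hausdorff dimension zero.*

*Proof.* Condition b) gives $\log h(p,s)\ge s/C$, and a) follows from Theorem 4.2, b). If $p$ is algebraic, both conditions fail.

Let $p$ be transcendental, and suppose that b) fails. For every $C$ there are then infinitely many $\alpha$ with $|p-\alpha|<2^{-Ct^2}$, where $t=\log H(\alpha)$. For $n=\lfloor Ct/2\rfloor$ and large $t$, Theorem 4.2, a), gives
$$\log(1/E_n(p))\le n(2n+2)/C+2.$$
As $C$ is arbitrary, a) fails.

Finally, at most $2^{9(k+1)^2}$ numbers $\alpha$ have $k\le t<k+1$. Each such $p$ lies within $2^{-Ck^2}$ of one of them, for infinitely many $k$. So the set of these $p$ has dimension at most $9/C$, for every $C$. ∎

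EXAMPLE 4.7. Let $p=\pi/4$. Apply Theorem 1.4 to $\xi=4\alpha$, where by (5) we may take $L=2^{4t}$. This gives $|p-\alpha|\ge2^{-Ct^2(1+\log t)^2}$ with an absolute constant $C$. Hence $\log h(p,s)\ge c's/(\log s)^2$ for large $s$. By Theorem 4.2, there is $c>0$ such that
$$E_n(\pi/4)\le2^{-cn^2/(\log n)^2}\quad\text{for all large }n.$$

REMARK 4.8. Lemma 4.1, and the passage to a coprime pair in Theorem 4.4, follow the method of A. O. Gelfond's transcendence criterion [8]. Deriving inhomogeneous approximation from a basis of small integer polynomials goes back to H. Davenport and W. M. Schmidt [4]. We have not optimized the numerical constants. When $\log(1/E_n(p))$ is of order $n^2$, Theorem 4.2 does not determine the coefficient of $n^2$.

**5. The cut-off near an algebraic number.** For parameters close to a fixed algebraic number, the transition between the two regimes of Theorem 4.2 can be located up to a bounded number of stages.

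THEOREM 5.1. *Let $\alpha\in\,]0,1[$ be algebraic and $H=H(\alpha)$. There are constants $c,C>0$, depending only on $\alpha$, with the following property. If $0<|p-\alpha|<c$, and $\nu$ is the least positive integer such that $\sqrt\nu\,H^\nu|p-\alpha|\ge1$, then*

a) $\frac14H^{-n}\le E_n(p)\le CH^{-n}$ *for* $1\le n\le\nu-C$;

b) $E_n(p)\le2^{-c\nu^2}$ *for* $n\ge\nu+C$.

*Proof.* All constants below depend only on $\alpha$. By taking $c$ small, we may assume that $\nu$ is large and that $p$ lies in a fixed compact subinterval of $]0,1[$. By the definition of $\nu$,
$$\nu^{-1/2}H^{-\nu}\le|p-\alpha|<(\nu-1)^{-1/2}H^{1-\nu}.\tag{10}$$

a) For $n\le\nu-k$ with $k\ge1$, Lemma 2.2 and (10) give
$$|E_n(p)-E_n(\alpha)|\le C_1H^{1-\nu}\le C_1H^{1-k}H^{-n}.$$
This is at most $H^{-n}/4$ if $k$ is a large enough constant. Now apply Theorem 3.2 to $\alpha$.

b) Let $f$ be the minimal polynomial of $\alpha$. Put
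$$m=\lceil\log H\rceil+1,\qquad w=f\cdot(z(1-z))^m,\qquad D=d+2m.$$
Then $\|w\|_D\le1/2$. The numbers $|f(p)|$ and $\eta=|w(p)|$ both lie between positive constant multiples of $|p-\alpha|$.

Let $J=\lfloor\kappa\nu\rfloor$, where the constant $0<\kappa\le1/(4D)$ will be fixed below. By Lemma 3.1 and (10), for $0\le j\le J$,
$$\mathcal R(\nu-jD,H^2,\varepsilon_j)\ \text{ holds with }\varepsilon_j=C_2H^{jD-\nu}.\tag{11}$$
The errors $\varepsilon_j$ grow with $j$. We compensate for this by choosing the polynomials $U_j$ of Lemma 2.5 to be steep near $\alpha$.

For a positive integer $M$, let $k=\lceil\alpha M\rceil$ and
$$B_M(z)=\sum_{i=k}^M\tbinom Miz^i(1-z)^{M-i}.$$
By Stirling's formula, there are $M_0$ and $c_1>0$ such that
$$B_M'(z)=M\tbinom{M-1}{k-1}z^{k-1}(1-z)^{M-k}\ge c_1\sqrt M$$
whenever $M\ge M_0$ and $|z-\alpha|\le1/M$. Put
$$G_M=\big(B_M-B_M(\alpha)\big)\cdot\frac w{z-\alpha}.$$
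The first factor vanishes at $\alpha$, so $G_M$ is divisible by $w$. That factor has norm at most $1$ in $\mathcal P_M$, so $\|G_M\|_{M+D}\le C_3$. For $M_0\le M\le\nu$, (10) gives $|p-\alpha|\le1/M$. The mean value theorem then yields
$$|G_M(p)|\ge c_1\sqrt M\,\eta .$$

For $1\le j\le J$ take $M_j=\lfloor\nu/j\rfloor-D$. Then $M_j\ge\nu/(2j)\ge1/(2\kappa)$, which is at least $M_0$ if $\kappa$ is small. The polynomial
$$U_j=\big(G_{M_j}/G_{M_j}(p)\big)^j$$
belongs to $\mathcal P_\nu$, is divisible by $w^j$, and equals $1$ at $p$. By (4),
$$\|U_j\|_\nu\le\eta^{-j}(C_4j/\nu)^{j/2}.$$

By (10), $H^{-\nu}/\eta$ is at most a constant multiple of $\sqrt\nu$. With $C_5=C_4H^{2D}$, we obtain from (11)
$$\varepsilon_{j-1}\eta^{j-1}\|U_j\|_\nu\le C_6\sqrt\nu\,(C_5j/\nu)^{j/2}=C_6\sqrt{C_5j}\,(C_5j/\nu)^{(j-1)/2}.$$
None of these constants depends on $\kappa$. Fix $\kappa$ so that also $C_5\kappa\le1/4$. The last expression is then at most $C_6\sqrt{C_5j}\,2^{1-j}$, so its sum over $j$ is bounded. We also have $H^2\sum_j\|w\|_D^j\le2H^2$.

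Lemma 2.5 now shows that $\mathcal R(\nu,C_7,\varepsilon_J\eta^J)$ holds. For large $\nu$ we have $\varepsilon_J\le1$, $\eta\le2^{-\nu/2}$ and $J\ge\kappa\nu/2$. By Lemma 2.3,
$$E_n(p)\le2^{-\kappa\nu^2/4}\qquad\text{for }n\ge\nu+2\log C_7+7.\quad∎$$

EXAMPLE 5.2. Let $p=\frac12+2^{-k}$ with $k$ large. Then $\nu=k-\frac12\log k+O(1)$. Up to a bounded number of stages before $\nu$, the error is of order $2^{-n}$, as it is for midpoint convexity. A bounded number of stages later it is at most $2^{-ck^2}$, with an absolute constant $c>0$. By (3), this is the best possible at those stages, apart from the value of $c$.
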